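\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}

\title{The worst outcome of the posterior variance and guaranteed Bayesian sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which models a sample size can be fixed in advance so that the posterior variance is below a prescribed limit whatever the data. The deciding property is that the geometric mean of any two densities of the model lies below a third. If it fails, for a continuous likelihood on a compact parameter space, then every prior of full support admits an infinite data sequence along which the posterior variance stays away from zero. For identifiable models with positive probabilities on a finite sample space, and for regular models on a polytope with bounded log-likelihood derivatives, a strict form of the property is necessary and sufficient for a guarantee under all such priors. In the regular case, with a positive continuous prior density, we find a phase transition governed by the sign of a worst-case Fisher information, and the exact asymptotic sample size when this sign is positive. The same sign decides whether the expected posterior variance is $O(n^{-1})$ under every contamination of the model, or at least of order $n^{-1/2}$ under one of them.
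\end{abstract}

\section{Introduction}

An experiment is usually budgeted before its first observation is made, and sample size determination (SSD) has to say how many observations will buy a desired precision. Let $(p_\theta)_{\theta\in\Theta}$ be probability densities on a sample space $\XX$, with distributions $P_\theta$, and let $\pi$ be a prior. A sample $\xx_n=(x_1,\dots,x_n)$ leads to the posterior
\[
\pi(\dd\theta|\xx_n)\propto \prod_{i=1}^n p_\theta(x_i)\,\pi(\dd\theta),
\]
whose spread we measure by
\begin{equation}\label{eq:u}
u_n^2=\frac12\iint|\theta-\theta'|^2\,\pi(\dd\theta|\xx_n)\,\pi(\dd\theta'|\xx_n).
\end{equation}
Here $|\theta-\theta'|$ is the distance in $\Theta$. For a scalar parameter $u_n^2$ is the posterior variance, and for a vector it is the trace of the posterior covariance. The experimenter wants $u_n^2<\eps^2$.

Since $u_n^2$ depends on the data, this is commonly required only on average over the prior predictive. Martin and Elster \cite{ME} point out that such a design often misses its goal. They add $k$ standard deviations of $u_n^2$ to the average and show that, as $\eps\to0$, success depends on whether $k$ exceeds a threshold. The threshold involves the unknown true parameter, and the analysis presumes that the model is correct. Neither difficulty would arise under the \emph{worst outcome criterion} (WOC)
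\begin{equation}\label{eq:woc}
\sup_{\xx_n}u_n^2<\eps^2 .
\end{equation}
Criteria of this type are classical for binomial data \cite{PGT,JWB}. They are relaxed for normal data with unknown variance \cite{JB}, and \cite{ME} sets them aside as feasible only in exceptional situations. The purpose of this article is to identify these situations.

We write $n_\eps$ for the smallest $n$ that satisfies \eqref{eq:woc}. One could also sample until $u_n^2<\eps^2$ holds for the first time, and we write $\tau_\eps$ for the supremum of this stopping time over all infinite data sequences. Then $\tau_\eps\le n_\eps\le\infty$.

The answer turns on a property that involves neither the prior nor the sample size. We call it the \emph{geometric mean property} (GMP): for all $\theta_1,\theta_2\in\Theta$ there is a $\theta\in\Theta$ with
\begin{equation}\label{eq:gmp}
p_\theta(x)\ge\sqrt{p_{\theta_1}(x)\,p_{\theta_2}(x)}\qquad\text{for all }x\in\XX .
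\end{equation}
For a compact $\Theta$, a continuous likelihood and priors of full support we prove the following.
\begin{enumerate}
\item Without the GMP there is a data sequence with $\inf_n u_n^2>0$. No sample size works for small $\eps$, and the sequential experiment need not end.
\item For identifiable models with bounded, uniformly continuous log-likelihood ratios, of any dimension, a strict form of the GMP gives $n_\eps<\infty$ for all $\eps$. If the sample space is finite, or the model is regular, it is also necessary for this to hold under all priors.
\item For regular models the GMP is equivalent to a local condition $I_*\ge0$, where $I_*$ is the least observed information at a stationary point of the likelihood. With a positive continuous prior density, $n_\eps$ and $\tau_\eps$ are asymptotic to $\sigma_*^2\eps^{-2}$ with an explicit $\sigma_*^2$ if $I_*>0$. They are of larger order if $I_*=0$, and infinite for small $\eps$ if $I_*<0$.
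\item In the setting of point 3, let the data be drawn from a contaminated model distribution. With the GMP, $O(\eps^{-2})$ observations make $u_n^2$ smaller than $\eps^2$ on average. Without it, some contamination requires at least of order $\eps^{-4}$.
\end{enumerate}
``Regular'' refers to Assumption \ref{ass:reg}: $\Theta$ is a polytope, the model is identifiable with positive definite Fisher information, and the log-likelihood has bounded derivatives up to order three. The negative statements concern the whole parameter. A single component may behave better.

The closest earlier results on posteriors for arbitrary data are those of Diaconis and Freedman \cite{DF} for the full multinomial model, and of Fudenberg, Lanzani and Strack \cite{FLS}, who show for its submodels that the posterior concentrates on the \emph{set} of near maximizers of the likelihood. Such bounds do not say for which models the variance is small. That several equally good parameters make the posterior unstable goes back to Berk \cite{Berk}, see also \cite{HM,NW}. The GMP says that the log-likelihood is concavelike in the sense of Fan \cite{Fan}. Deducing convexity from the uniqueness of optimizers is an old theme, which starts with the Bunt--Motzkin theorem; see \cite{BWYY} for Bregman distances and \cite{Ric} for minimax problems. Point 4 has a relative in least squares learning \cite{LBW}. We know of no earlier characterization of the models for which the WOC can be met.

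Section \ref{sec:ex} discusses examples. Section \ref{sec:gen} treats general compact models, and its central step is the construction of a bad data sequence in Lemma \ref{lem:steer}. Section \ref{sec:small} treats regular models, with the phase transition in Theorem \ref{thm:phase} and the result for random data in Theorem \ref{thm:iid}.

\section{SSD based on the worst outcome}\label{sec:ex}

\begin{definition}
A model has the \emph{strict GMP} if for all $\theta_1\ne\theta_2$ there are $\theta\in\Theta$ and $c>1$ such that $p_\theta\ge c\sqrt{p_{\theta_1}p_{\theta_2}}$ on $\XX$.
\end{definition}

An identifiable exponential family with a convex set of natural parameters has the strict GMP, because it contains the normalized geometric mean and $\int\sqrt{p_{\theta_1}p_{\theta_2}}<1$. The same holds for nonparametric classes such as the densities on $[0,1]$ whose logarithm has Lipschitz constant at most $b$. A convex set of densities has the GMP, because the arithmetic mean exceeds the geometric one. On the other hand, for $\mathcal N(\theta,\mathrm{Id})$ the logarithm of the ratio of the two sides of \eqref{eq:gmp} is affine in $x$, which forces $\theta=(\theta_1+\theta_2)/2$. A Gaussian regression with known variance and a compact, non-convex set of mean vectors therefore fails the GMP.

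We will use the Brascamp--Lieb inequality \cite{BL}. If a probability density on a convex set is proportional to $e^{-\phi}$, where $\phi$ has a continuous, positive definite Hessian, then every continuously differentiable $g$ of finite variance satisfies
\begin{equation}\label{eq:BL}
\Var(g)\le\EE\big[\nabla g^\top(\nabla^2\phi)^{-1}\nabla g\big].
\end{equation}

\subsection{Single parameter: Poisson, linkage and Cauchy data}

For Poisson data and a $\mathrm{Gamma}(\alpha,\beta)$ prior, the first example in \cite{ME}, $u_n^2$ is unbounded in the data. This is only due to the unbounded range of $\theta$. If the prior is truncated to $(0,b]$, then \eqref{eq:BL} in the variable $\log\theta$ gives $u_n^2\le b/(n+\beta)$ for every sample. We are interested in the obstructions that remain when $\Theta$ is compact.

For a regular model on an interval, with log-likelihood $\ell_\theta(x)$ and dots denoting derivatives in $\theta$, the quantity from the introduction is
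\begin{equation}\label{eq:1d}
I_*=\inf_\theta I_*(\theta),\qquad I_*(\theta)=\max_{c\in\RR}\,\inf_{x}\big(-\ddot\ell_\theta(x)-c\,\dot\ell_\theta(x)\big),
\end{equation}
and $n_\eps\sim\eps^{-2}/I_*$ if $I_*>0$, see Remark \ref{rem:1d}.

Consider the genetic linkage model, which has the cell probabilities $\frac14(2+\theta,\,1-\theta,\,1-\theta,\,\theta)$, on $\Theta=[0.1,0.9]$. Here $-\ddot\ell_\theta=\dot\ell_\theta^2$, and the scores closest to zero on either side are $1/(2+\theta)$ and $-1/(1-\theta)$. Comparing with the Fisher information $I_\theta$, we find
\[
I_*(\theta)^{-1}=(2+\theta)(1-\theta),\qquad I_\theta^{-1}=\frac{2\theta}{1+2\theta}\,(2+\theta)(1-\theta).
\]
This curved family thus has a guaranteed sample size $n_\eps\sim1.89\,\eps^{-2}$. Planning with the least favorable Fisher information would give only about $0.64\,\eps^{-2}$.

For the Cauchy location family with unit scale, symmetry shows that $c=0$ is optimal in \eqref{eq:1d}. The infimum is attained at $|x-\theta|=\sqrt3$ and equals $-1/4$. Hence $n_\eps=\tau_\eps=\infty$ for small $\eps$, however short the interval $\Theta$ is.

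\subsection{Nuisance parameters: normal and Cauchy data}

For normal data and a prior with $\mu|\sigma^2\sim\mathcal N(\mu_0,\lambda\sigma^2)$, the second example in \cite{ME}, the posterior variance of $\mu$ is $\EE[\sigma^2|\xx_n]/(n+\lambda^{-1})$. An upper bound on $\sigma^2$ again gives a guarantee.

A nuisance parameter can restore the GMP. Up to a fixed factor, the Cauchy densities with unknown location \emph{and} scale are the functions $1/(z^\top Sz)$, where $z=(1,x)^\top$ and $S$ is positive definite with determinant one. Write $S_j=T^\top D_jT$ with diagonal $D_1,D_2$, and put $S=T^\top(D_1D_2)^{1/2}T$. Then $\det S=1$, and the Cauchy--Schwarz inequality gives
\[
z^\top Sz\le\big(z^\top S_1z\cdot z^\top S_2z\big)^{1/2}.
\]
So the GMP holds on the compact sets $\{S\le b\,\mathrm{Id}\}$, and part 3 of Theorem \ref{thm:gen} applies. This is the geodesic convexity \cite{AMR} behind Copas' unimodality theorem \cite{Copas}. Theorem \ref{thm:local} will show that a regular likelihood that never has spurious stationary points must have the GMP.

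\section{Existence of a guaranteed sample size}\label{sec:gen}

In this section $\Theta$ may be infinite dimensional.

\begin{assumption}\label{ass:gen}
We consider the following conditions.
\begin{enumerate}
\item \emph{Compactness:} $\Theta$ is a compact metric space, $\theta\mapsto p_\theta(x)$ is continuous for every $x$, and the prior has full support.
\item \emph{Bounded ratios:} The densities are positive, and $\sup_x|\log(p_\theta(x)/p_{\theta'}(x))|$ is at most a constant $B>0$ and tends to zero as $|\theta-\theta'|\to0$.
\item \emph{Identifiability:} $P_\theta\ne P_{\theta'}$ for $\theta\ne\theta'$.
\end{enumerate}
\end{assumption}

The densities are fixed functions, and only samples with a positive marginal likelihood are admitted. If the densities are positive and jointly continuous, and the dominating measure charges all open sets, then $u_n^2$ is continuous in the data. The supremum in \eqref{eq:woc} is then also the essential supremum under the prior predictive. The letters $c$ and $C$ denote positive constants that may change from line to line.

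For a finite set $A$, a number $\beta>0$ and $m\in\RR^A$ we use the soft minimum and its gradient,
\[
\Psi(m)=-\frac1\beta\log\sum_{x\in A}e^{-\beta m_x},\qquad q(m)=\nabla\Psi(m).
\]
The vector $q(m)$ is a probability vector with positive entries, and its entropy is $\beta(q(m)\cdot m-\Psi(m))$. Hence
\begin{equation}\label{eq:soft}
q(m)\cdot m-\frac{\log|A|}{\beta}\le\Psi(m)\le\min_x m_x .
\end{equation}
Playing such exponential weights against an opponent is a standard device in game theory \cite{FS}. Here the opponent is the posterior. Because Bayes' rule is the gradient of a convex function, the soft minimum turns out to be monotone, and we get a bound at every time instead of on average over time.

\begin{lemma}[Steering the posterior]\label{lem:steer}
Let point 1 of Assumption \ref{ass:gen} hold and let the GMP fail. Then there are a finite set $A\subset\XX$, non-empty open sets $U_1,U_2\subset\Theta$ and $c,C>0$, none of which depends on the prior, with the following property. There is a sequence $x_1,x_2,\dots$ in $A$ such that $u_n^2>0$ for all $n$ and
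\[
u_n^2\ge c\qquad\text{for all }n\ge C(1-\log\omega),\qquad \omega=\min_j\pi(U_j).
\]
\end{lemma}

\begin{proof}
Let \eqref{eq:gmp} fail for $\theta_1,\theta_2$, which are then distinct, and put $\bar p=\sqrt{p_{\theta_1}p_{\theta_2}}$. The open sets $\{\theta:p_\theta(x)<e^{-\eta}\bar p(x)\}$, for $x\in\XX$ and $\eta>0$, cover $\Theta$. So there are a finite set $A$ on which $\bar p>0$ and an $\eta>0$ such that the vectors $f_\theta=(\log(p_\theta(x)/\bar p(x)))_{x\in A}$ satisfy
\begin{equation}\label{eq:witness}
\min_{x\in A}f_\theta(x)\le-\eta\quad\text{for all }\theta,\qquad f_{\theta_1}+f_{\theta_2}=0 .
\end{equation}
Their entries are continuous in $\theta$ and take values in $[-\infty,b]$ for some $b\ge0$.

For $\nu\in(0,\infty)^A$ define
\[
F(\nu)=\log\int e^{\nu\cdot f_\theta}\,\pi(\dd\theta),\qquad \pi_\nu(\dd\theta)=e^{\nu\cdot f_\theta-F(\nu)}\pi(\dd\theta).
\]
As a log-Laplace transform, $F$ is smooth and convex, with gradient $m(\nu)=\int f_\theta\,\pi_\nu(\dd\theta)$. For integer $\nu$ the measure $\pi_\nu$ is the posterior of a sample that contains each $x$ exactly $\nu_x$ times. Let $U_j=\{\theta:\|f_\theta-f_{\theta_j}\|_\infty<\eta/6\}$. One of the two numbers $\nu\cdot f_{\theta_j}$ is non-negative, so that
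\begin{equation}\label{eq:Flow}
F(\nu)\ge\log\omega-\frac\eta6\sum_x\nu_x .
\end{equation}

Choose $\beta$ with $\log|A|/\beta\le\eta/3$ and solve
\[
\frac{\dd\nu}{\dd t}=q(m(\nu)),\qquad \nu(0)=(1,\dots,1).
\]
The right hand side is a smooth, positive probability vector. So the solution exists for all $t\ge0$, each coordinate increases strictly, and $\sum_x\nu_x(t)=|A|+t$. Along the solution, convexity and \eqref{eq:soft} give
\[
\frac{\dd}{\dd t}\Psi(m)=q^\top\nabla^2F\,q\ge0,\qquad \frac{\dd}{\dd t}F=q\cdot m\le\Psi(m)+\frac\eta3 .
\]
If $\Psi(m)\le-2\eta/3$ at time $t$, the same holds on $[0,t]$, and then $F(\nu(t))\le b|A|-\eta t/3$. By \eqref{eq:Flow} this forces $t\le t_0:=|A|+6(b|A|-\log\omega)/\eta$. For all $t>t_0$ the measure $\pi_{\nu(t)}$ therefore belongs to the set of probability measures
\[
\mathcal K=\Big\{\rho:\int f_\theta(x)\,\rho(\dd\theta)\ge-\frac{2\eta}3\text{ for all }x\in A\Big\}.
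\]
These integrals are upper semicontinuous in $\rho$, so $\mathcal K$ is weakly compact. By \eqref{eq:witness} it contains no point mass. The continuous function $w(\theta)=\prod_{x\in A}\min(1,e^{f_\theta(x)})$ is positive almost everywhere under each $\rho\in\mathcal K$. Consequently
\[
c_0=\min_{\rho\in\mathcal K}\frac12\iint|\theta-\theta'|^2w(\theta)w(\theta')\,\rho(\dd\theta)\rho(\dd\theta')>0 .
\]

It remains to turn $\nu(t)$ into data. Start with each element of $A$ once. Then append $x$ at every time $t\ge0$ at which $\nu_x(t)$ is an integer, breaking ties arbitrarily. For $n>|A|$ let $t_n$ be the time at which $x_n$ is appended and $N_n$ the vector of counts in $\xx_n$. Then $N_n-\nu(t_n)\in[0,1]^A$, which implies
\[
t_n\ge n-2|A|,\qquad \pi_{N_n}\ge e^{-b|A|}\,w\cdot\pi_{\nu(t_n)} .
\]
Hence $u_n^2\ge e^{-2b|A|}c_0$ for $n>t_0+2|A|$. For every $n$ both $\theta_1$ and $\theta_2$ lie in the support of the posterior, so $u_n^2>0$.
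\end{proof}

Under point 2 of Assumption \ref{ass:gen} we fix some $\theta_\circ\in\Theta$ and write
\[
\ell_\theta(x)=\log\frac{p_\theta(x)}{p_{\theta_\circ}(x)},\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(x_i).
\]
The margin
\[
M(\theta_1,\theta_2)=\max_\theta\,\inf_x\big(\ell_\theta-\tfrac12\ell_{\theta_1}-\tfrac12\ell_{\theta_2}\big)(x)
\]
is continuous. The GMP means $M\ge0$, and the strict GMP means $M>0$ off the diagonal.

\begin{theorem}[Guarantees and the GMP]\label{thm:gen}
Let Assumption \ref{ass:gen} hold. For part 1 its first point suffices.
\begin{enumerate}
\item If the GMP fails, then $n_\eps=\tau_\eps=\infty$ for all small $\eps$.
\item If the strict GMP holds, then $\sup_{\xx_n}u_n^2\to0$.
\item Fix $\theta_{\rm true}\in\Theta$ and let $X_1,X_2,\dots$ be independent with law $P_{\theta_{\rm true}}$. The GMP holds if and only if, for every $s\in(0,1)$, almost surely
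\[
\sup\{u_n^2:\ \xx_n\text{ with }x_i=X_i\text{ for }i\le\lceil sn\rceil\}\to0 .
\]
\item If $\XX$ is finite, the strict GMP holds if and only if $n_\eps<\infty$ for all $\eps>0$ and all priors of full support.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma \ref{lem:steer}.

For part 2, fix $r,\delta>0$ and consider a sample such that
\begin{equation}\label{eq:gap}
\max L_n\ge\tfrac12L_n(\theta_1)+\tfrac12L_n(\theta_2)+\delta\qquad\text{whenever }|\theta_1-\theta_2|\ge r .
\end{equation}
If $\hat\theta$ maximizes $L_n$, then $L_n(\theta)\le L_n(\hat\theta)-2\delta$ for $|\theta-\hat\theta|\ge r$. On the other hand $L_n\ge L_n(\hat\theta)-\delta$ on a ball around $\hat\theta$ whose radius depends only on $\delta$. The prior mass of such balls is bounded below, by compactness. It follows that
\begin{equation}\label{eq:ubound}
u_n^2\le2\int|\theta-\hat\theta|^2\,\pi(\dd\theta|\xx_n)\le2r^2+C_\delta\,e^{-n\delta},
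\end{equation}
where $C_\delta$ does not depend on the sample. Under the strict GMP, every sample satisfies \eqref{eq:gap} with $\delta=\min_{|\theta_1-\theta_2|\ge r}M(\theta_1,\theta_2)>0$. Since $r$ is arbitrary, part 2 follows.

For part 3, first assume the GMP. Given $|\theta_1-\theta_2|\ge r$, take $\theta$ as in \eqref{eq:gmp} and put $f=\ell_\theta-\frac12\ell_{\theta_1}-\frac12\ell_{\theta_2}\ge0$. Then
\[
e^B\int f\,\dd P_{\theta_{\rm true}}\ge\int(1-e^{-f})\,\dd P_\theta=1-\int\sqrt{p_{\theta_1}p_{\theta_2}}\ge h_r,
\]
where $h_r>0$ depends only on $r$, by identifiability and compactness. The class $\{\ell_\theta\}$ is compact in the supremum norm, so the strong law of large numbers holds uniformly over it. The observations with $i>\lceil sn\rceil$ contribute $f(x_i)\ge0$. Almost surely, for large $n$, all samples in question therefore satisfy \eqref{eq:gap} with $\delta=se^{-B}h_r/2$, and \eqref{eq:ubound} applies.

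If the GMP fails, put $j=\lceil sn\rceil$ and apply Lemma \ref{lem:steer} to the prior $\pi(\cdot|X_1,\dots,X_j)\ge e^{-Bj}\pi$. It provides $n-j$ further observations with $u_n^2\ge c$ as soon as $n-j\ge C(1+Bj-\log\omega)$. For $s<1/(1+CB)$ this holds for all large $n$.

For part 4 it remains to treat a model with the GMP and $M(\theta_1,\theta_2)=0$ for some $\theta_1\ne\theta_2$. The set $\{y\in\RR^\XX:y\le\ell_\theta\text{ for some }\theta\}$ is closed and midpoint convex, hence convex, and $\frac12(\ell_{\theta_1}+\ell_{\theta_2})$ lies on its boundary. An outer normal $q$ at this point has non-negative entries, and we normalize it to a probability vector. Then $L(\theta)=q\cdot\ell_\theta$ is maximal at both $\theta_1$ and $\theta_2$. Take a data sequence with counts $nq+O(1)$, so that
\begin{equation}\label{eq:track}
\sup_n\sup_\theta\,n\,|L_n(\theta)-L(\theta)|<\infty .
\end{equation}
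If the prior has atoms at $\theta_1$ and $\theta_2$, both posterior masses stay bounded below. Hence $\inf_nu_n^2>0$.
\end{proof}

\section{Behavior for small $\eps$}\label{sec:small}

We now turn to smooth models. There the GMP can be checked locally, and the sample size can be computed.

\begin{assumption}\label{ass:reg}
We assume the following, and call a model with the first three properties \emph{regular}.
\begin{enumerate}
\item \emph{Parameter set:} $\Theta\subset\RR^d$ is a compact convex polytope with non-empty interior.
\item \emph{Smoothness:} The densities are defined and positive for $\theta$ in a neighborhood of $\Theta$. There $\theta\mapsto\ell_\theta(x)$ has continuous derivatives of orders one to three, bounded uniformly in $\theta$ and $x$.
\item \emph{Identifiability:} The model is identifiable on $\Theta$, and the Fisher information $I_\theta$ is positive definite there.
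\item \emph{Prior:} The prior has a positive continuous density $\pi(\theta)$ on $\Theta$.
\end{enumerate}
\end{assumption}

This implies Assumption \ref{ass:gen}. Point 4 is needed only from Lemma \ref{lem:laplace} on. Point 2 covers smooth positive models on finite sample spaces and Student families, but not the Poisson and normal models, whose scores are unbounded.

Let $\LL$ be the closed convex hull in $C^2(\Theta)$ of the functions $\theta\mapsto\ell_\theta(x)$. It is compact by the Arzel\`a--Ascoli theorem. It contains every $L_n$, and it contains $L_Q(\theta)=\int\ell_\theta\,\dd Q$ for every distribution $Q$. Conversely, every $L\in\LL$ is the limit of $L_n$ along some data sequence. To see this, concatenate samples whose averages tend to $L$, repeating each so often that the length of the next one is negligible. For $K_\theta=L_{P_\theta}$, differentiation under the integral gives
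\begin{equation}\label{eq:K}
\nabla K_\theta(\theta)=0,\qquad-\nabla^2K_\theta(\theta)=I_\theta .
\end{equation}

We call $(L,\theta)\in\LL\times\Theta$ a \emph{stationary pair} if $\nabla L(\theta)\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. The points $\theta'$ with equality form a face $G$ of $\Theta$, and we let $V$ be the linear span of $G-\theta$. For an interior point $\theta$, stationarity means $\nabla L(\theta)=0$, and then $V=\RR^d$. Let $J$ be the restriction of the quadratic form $-\nabla^2L(\theta)$ to $V$. The pair is \emph{non-degenerate} if $J$ is positive definite, which includes the case $V=\{0\}$. We then write $\Sigma(L,\theta)$ for the inverse of $J$ on $V$, extended by zero on $V^\perp$.

\begin{definition}
The \emph{guaranteed information} of a regular model is
\[
I_*=\inf\big\{-v^\top\nabla^2L(\theta)\,v:\ (L,\theta)\text{ stationary},\ v\in V,\ |v|=1\big\}.
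\]
If $I_*>0$ we put $\sigma_*^2=\sup\tr\Sigma(L,\theta)$, where the supremum is over all stationary pairs.
\end{definition}

By \eqref{eq:K} we have $\max_\theta\tr I_\theta^{-1}\le\sigma_*^2\le d/I_*$. The second part of the next lemma is a version for polytopes of the criterion of M\"akel\"ainen, Schmidt and Styan \cite{MSS}, proved by the usual mountain pass argument.

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item Let $(L,\theta)$ be non-degenerate, with face $G$. There are $c,r>0$ with the following property. If $\|\tilde L-L\|_{C^2}\le r$ and $\tilde\theta$ is a stationary point of $\tilde L$ in $U=\{\theta'\in\Theta:|\theta'-\theta|\le r\}$, then
\[
\tilde L(\tilde\theta)-\tilde L(\theta')\ge c\big(|\theta'-\tilde\theta|^2+\dist(\theta',G)\big)\qquad\text{for all }\theta'\in U .
\]
\item If all stationary points of $L\in\LL$ are non-degenerate, there is exactly one.
\end{enumerate}
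\end{lemma}

\begin{proof}
Let $\theta''$ be the point of $G$ nearest to $\theta'$. There is a $c_0>0$ such that
\[
\nabla L(\theta)\cdot(\theta''-\theta')\ge2c_0|\theta''-\theta'|\qquad\text{for all }\theta'\in\Theta .
\]
Indeed, write $\theta'$ as a convex combination of vertices, with weight $\lambda$ on those outside $G$. The left hand side is at least a constant times $\lambda$, while $|\theta''-\theta'|\le\lambda\operatorname{diam}\Theta$.

Choose $r\le1$ and $c_1>0$ such that, on $U$, we have $|\nabla\tilde L-\nabla L(\theta)|\le c_0$ and $-\nabla^2\tilde L\ge2c_1$ as a form on $V$. For $\theta'\in U$ we have $\theta''\in U$, and the derivative of $\tilde L$ in the direction $\theta''-\theta'$ is at least $c_0|\theta''-\theta'|$ throughout $U$. This shows that $\tilde\theta\in G$ and that $\tilde L(\theta'')-\tilde L(\theta')\ge c_0|\theta''-\theta'|$. Stationarity and Taylor's formula within $G$ give $\tilde L(\tilde\theta)-\tilde L(\theta'')\ge c_1|\theta''-\tilde\theta|^2$. Adding the two bounds proves part 1, since $|\theta''-\theta'|\le1$.

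For part 2, a maximizer of $L$ is stationary, and by part 1 every stationary point is a strict local maximum. Let $T\theta$ be the projection of $\theta+\lambda\nabla L(\theta)$ onto $\Theta$. The map $T$ is continuous and its fixed points are the stationary points. Since $\nabla L(\theta)\cdot(T\theta-\theta)\ge|T\theta-\theta|^2/\lambda$, a small $\lambda>0$ ensures $L(T\theta)>L(\theta)$ at all other points.

Suppose that there are two stationary points. Let $a_*$ be the supremum of all $a$ for which they lie in one connected component of $\{L\ge a\}$. These components are nested, so their intersection $E$ is a compact connected subset of $\{L\ge a_*\}$ containing both points. A stationary point with value $a_*$ is isolated in $\{L\ge a_*\}$ and so is not in $E$. Hence $L>a_*$ on the compact connected set $T(E)$, which contains both points. This contradicts the choice of $a_*$.
\end{proof}

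We call $L$ \emph{mixed} if $L=(1-s)L'+sK_\vartheta$ for some $L'\in\LL$, $\vartheta\in\Theta$ and $s\in(0,1)$. Since $P_\vartheta\ge e^{-B}P_\theta$ for all $\theta$, a mixed function has such a representation for \emph{every} $\vartheta$. If $Q\ge sP_\vartheta$ with $s>0$, then $L_Q$ is mixed.

\begin{lemma}\label{lem:perturb}
Every stationary pair $(L,\theta)$ is a limit of stationary pairs $(L',\theta')$ with the same face $G$, such that $L'$ is mixed and $\theta'$ lies in the relative interior of $G$.
\end{lemma}

\begin{proof}
Let $s\downarrow0$, and take $\theta'$ in the relative interior of $G$ with $|\theta'-\theta|\le s^2$. Then
\[
b=\frac{1-s}{s}\,I_{\theta'}^{-1}\big(\nabla L(\theta)-\nabla L(\theta')\big)\to0 .
\]
For small $s$, $\dd Q=(1+b\cdot\nabla\ell_{\theta'})\,\dd P_{\theta'}$ is a distribution with $Q\ge P_{\theta'}/2$ and $\nabla L_Q(\theta')=I_{\theta'}b$. So $L'=(1-s)L+sL_Q$ is mixed and satisfies $\nabla L'(\theta')=(1-s)\nabla L(\theta)$.
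\end{proof}

\begin{theorem}[Local criterion]\label{thm:local}
For a regular model the following are equivalent.
\begin{enumerate}
\item[(i)] The GMP holds.
\item[(ii)] Every stationary point of every $L\in\LL$ is a global maximum.
\item[(iii)] $I_*\ge0$.
\end{enumerate}
In this case every mixed $L$ has exactly one stationary point, and it is non-degenerate.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $(L,\theta)$ be stationary. The scores are bounded and
\[
\int\nabla\ell_\theta\,(p_{\vartheta}-p_\theta)=I_\theta(\vartheta-\theta)+O(|\vartheta-\theta|^2).
\]
With identifiability and compactness this gives $|\vartheta-\theta|\le C\|p_{\vartheta}-p_\theta\|_1$ for all $\vartheta\in\Theta$. Now fix $\theta'$. Iterating \eqref{eq:gmp} yields, for $t=2^{-j}$, points $\theta_t$ with $\ell_{\theta_t}\ge(1-t)\ell_\theta+t\ell_{\theta'}$. In particular $p_{\theta_t}\ge e^{-Bt}p_\theta$. Both are probability densities, so $\|p_{\theta_t}-p_\theta\|_1\le2Bt$ and $|\theta_t-\theta|\le Ct$. Therefore
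\[
t\big(L(\theta')-L(\theta)\big)\le L(\theta_t)-L(\theta)\le\nabla L(\theta)\cdot(\theta_t-\theta)+Ct^2\le Ct^2 .
\]
Letting $t\to0$ gives $L(\theta')\le L(\theta)$.

(ii)$\Rightarrow$(i). Fix $\theta_1,\theta_2$. We show that
\begin{equation}\label{eq:dual}
M(\theta_1,\theta_2)\ge M_*:=\min_{L\in\LL}\big(\max L-\tfrac12L(\theta_1)-\tfrac12L(\theta_2)\big)\ge0 .
\end{equation}
For a finite $A\subset\XX$ let $f_\theta$ be the restriction of $\ell_\theta-\frac12\ell_{\theta_1}-\frac12\ell_{\theta_2}$ to $A$. Let $\theta$ maximize $\Psi(f_\theta)$, and regard $q=q(f_\theta)$ as a distribution on $A$. By the chain rule $(L_q,\theta)$ is stationary, so (ii) gives $q\cdot f_\theta\ge M_*$. By \eqref{eq:soft}, $f_\theta\ge M_*-\log|A|/\beta$ on $A$. Letting $\beta\to\infty$ shows that the compact set $\{\theta:f_\theta\ge M_*\text{ on }A\}$ is not empty. The finite intersection property gives \eqref{eq:dual}.

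(ii)$\Rightarrow$(iii). If a maximizer lies in the relative interior of its face, then $J\ge0$. Lemma \ref{lem:perturb} extends this to all stationary pairs.

(iii)$\Rightarrow$(ii). Let $\theta$ be a stationary point of a mixed $L$, and write $L=(1-s)L'+sK_\theta$. By \eqref{eq:K} the pair $(L',\theta)$ is stationary with the same face, so $J\ge sI_\theta$ on $V$. Lemma \ref{lem:growth} now gives the last assertion of the theorem. If $(L,\theta)$ is any stationary pair, then $\theta$ is the stationary point of the mixed function $(1-s)L+sK_\theta$, and so its maximizer. Let $s\to0$.
\end{proof}

\begin{corollary}\label{cor:iff}
A regular model has the strict GMP if and only if $n_\eps<\infty$ for all $\eps>0$ and all priors of full support.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:gen} it remains to treat a model with the GMP and $M(\theta_1,\theta_2)=0$ for some $\theta_1\ne\theta_2$. By \eqref{eq:dual}, some element of $\LL$ is maximal at both points. Let $\mathcal E$ be the closure in $C^2(\Theta)$ of the set of functions $\theta\mapsto\ell_\theta(x)$. The convex hull of a compact subset of $\RR^{2d}$ is closed. So some finite convex combination $L=\sum_jq_je_j$, with $e_j\in\mathcal E$, has the same gradients at $\theta_1$ and $\theta_2$ as that element. By Theorem \ref{thm:local}, both points maximize $L$.

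Choose indices $j_1,j_2,\dots$ with counts $nq+O(1)$, and choose $x_i$ with $\sup_\theta|\ell_\theta(x_i)-e_{j_i}(\theta)|\le2^{-i}$. Then \eqref{eq:track} holds, and a prior with atoms at $\theta_1$ and $\theta_2$ gives $\inf_nu_n^2>0$.
\end{proof}

To find the sample size we need a Laplace approximation that stays valid when the maximizer approaches the boundary.

\begin{lemma}\label{lem:laplace}
Let Assumption \ref{ass:reg} hold. Let $L\in\LL$ have a unique maximizer $\theta$, and let $(L,\theta)$ be non-degenerate, with face $G$ and $\Sigma=\Sigma(L,\theta)$. Consider samples of sizes $n\to\infty$ with $L_n\to L$ in $C^2(\Theta)$, and let $C_n$ be the posterior covariance. Then
\[
\limsup\,n\,a^\top C_na\le a^\top\Sigma a\qquad\text{for all }a\in\RR^d .
\]
If $\theta$ lies in the relative interior of $G$, then $nC_n\to\Sigma$.
\end{lemma}

\begin{proof}
Let $\theta_n$ maximize $L_n$ and put $D_n=L_n(\theta_n)-L_n$. Then $\theta_n\to\theta$. Lemma \ref{lem:growth} near $\theta$, and uniqueness of the maximizer away from $\theta$, give for large $n$
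\begin{equation}\label{eq:D}
D_n(\theta')\ge c\big(|\theta'-\theta_n|^2+\dist(\theta',G)\big)\qquad\text{on }\Theta .
\end{equation}
In particular $\theta_n\in G$. The second derivatives are bounded, so for $\theta_n+h\in\Theta$ and a small fixed $\lambda>0$, \eqref{eq:D} yields
\[
D_n(\theta_n+\lambda h)\le\lambda D_n(\theta_n+h)+C\lambda|h|^2\le\tfrac12D_n(\theta_n+h).
\]
A change of variables gives $\int_\Theta e^{-nD_n}\ge\lambda^d\int_\Theta e^{-nD_n/2}$, so the posterior mean of $e^{nD_n/2}$ is bounded. By \eqref{eq:D}, for $\theta'$ drawn from the posterior, both $Z_n=\sqrt n(\theta'-\theta_n)$ and $n\dist(\theta',G)$ have bounded moments of all orders.

Let $P$ be the orthogonal projection onto $V^\perp$ and $H=-\nabla^2L(\theta)$. By block inversion, $H+\kappa P$ is positive definite for large $\kappa$, and its inverse tends to $\Sigma$ as $\kappa\to\infty$. Fix such a $\kappa$, and a $\gamma>0$ for which $H'=H+\kappa P-\gamma\,\mathrm{Id}$ is positive definite. Let $U$ be the intersection of $\Theta$ with a ball around $\theta$, so small that $-\nabla^2L_n\ge H-\gamma\,\mathrm{Id}$ on $U$ for large $n$. Reweight the posterior by
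\[
w_n(\theta')=\mathbf 1_U(\theta')\,\frac{\pi(\theta)}{\pi(\theta')}\,e^{-n\kappa|P(\theta'-\theta)|^2/2}.
\]
By \eqref{eq:BL}, the reweighted distribution has covariance at most $(nH')^{-1}$. The weights are uniformly bounded. They tend to one in posterior probability, because $|P(\theta'-\theta)|\le\dist(\theta',G)$. So the reweighting changes the first two moments of $Z_n$ by $o(1)$. Letting $\gamma\to0$ and then $\kappa\to\infty$ proves the first claim.

If $\theta$ is in the relative interior of $G$, then near $\theta$ the set $\Theta$ coincides with $\theta+V+\mathcal C$ for a full-dimensional cone $\mathcal C$ in $V^\perp$. Moreover $\nabla L_n(\theta_n)\perp V$ for large $n$. Substitute $\theta'=\theta_n+h/\sqrt n+z/n$, with $h\in V$ and $z\in\mathcal C$. Then
\[
nD_n\to\tfrac12h^\top Hh-\nabla L(\theta)\cdot z
\]
pointwise, and $nD_n\ge c(|h|^2+|z|)$ by \eqref{eq:D}. Dominated convergence gives $nC_n\to\Sigma$.
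\end{proof}

\begin{theorem}[Phase transition of the WOC]\label{thm:phase}
Let Assumption \ref{ass:reg} hold.
\begin{enumerate}
\item If $I_*>0$, then $n\sup_{\xx_n}u_n^2\to\sigma_*^2$ and
\[
\lim_{\eps\to0}\eps^2n_\eps=\lim_{\eps\to0}\eps^2\tau_\eps=\sigma_*^2 .
\]
If $u_n^2$ is replaced by the posterior variance of a parameter of interest $a\cdot\theta$, with $a\neq0$, the same holds with $\sup a^\top\Sigma(L,\theta)\,a$ in place of $\sigma_*^2$.
\item If $I_*=0$, then $\eps^2n_\eps\ge\eps^2\tau_\eps\to\infty$.
\item If $I_*<0$, then $n_\eps=\tau_\eps=\infty$ for all small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 3 follows from Theorems \ref{thm:local} and \ref{thm:gen}.

Let $I_*>0$. By Lemma \ref{lem:growth}, every $L\in\LL$ satisfies the hypothesis of Lemma \ref{lem:laplace}. Any sequence of samples has a subsequence along which $L_n$ converges in $\LL$. Hence $\limsup n\sup_{\xx_n}u_n^2\le\sigma_*^2$, and so $\limsup\eps^2n_\eps\le\sigma_*^2$.

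For the lower bound fix $0<\sigma^2<\sigma_*^2$. Lemma \ref{lem:perturb} provides a stationary pair with $\theta$ in the relative interior of its face and $\tr\Sigma(L,\theta)>\sigma^2$. Along a data sequence with $L_n\to L$, Lemma \ref{lem:laplace} gives $nu_n^2>\sigma^2$ for large $n$. Since $u_n^2>0$ for all $n$, the stopping time of this sequence exceeds $\sigma^2\eps^{-2}$ for small $\eps$. Together with $\tau_\eps\le n_\eps$ this proves part 1. The argument for $a\cdot\theta$ is the same.

Let $I_*=0$ and fix any $\sigma^2>0$. Lemma \ref{lem:perturb} provides a stationary pair with $L$ mixed, $\theta$ in the relative interior of its face, and an eigenvalue of $J$ below $\sigma^{-2}$. By Theorem \ref{thm:local} this pair satisfies the hypothesis of Lemma \ref{lem:laplace}, and $\tr\Sigma(L,\theta)>\sigma^2$. As before, $\tau_\eps>\sigma^2\eps^{-2}$ for small $\eps$.
\end{proof}

\begin{remark}\label{rem:1d}
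For $d=1$ only pairs with $\dot L(\theta)=0$ contribute, so $\sigma_*^2=1/I_*$ when $I_*>0$. For fixed $\theta$ the points $(\dot L(\theta),-\ddot L(\theta))$ form the closed convex hull of the points $(\dot\ell_\theta(x),-\ddot\ell_\theta(x))$. The score takes both signs, so this set has a non-vertical supporting line at its lowest point above zero. This gives \eqref{eq:1d}. Integrating under $P_\theta$ shows $I_*(\theta)\le I_\theta$. Equality forces $\ddot\ell_\theta$ to be almost surely an affine function of $\dot\ell_\theta$, which means that Efron's curvature \cite{Efron} vanishes at $\theta$.
\end{remark}

One might suspect that the sign of $I_*$ matters only for contrived data. Our last result shows that it also changes the order of the sample size for independent observations. We call $Q$ a \emph{contamination} of the model if $Q=sP_\vartheta+(1-s)R$ for some $\vartheta\in\Theta$, $s\in(0,1)$ and distribution $R$. The share $1-s$ may be large. The proof combines two known effects. Tied maximizers add a term of order $\sqrt n$ to the log marginal likelihood \cite{NW}, and the overfitting of a posterior equals a measure of its sensitivity to the data \cite{Aminian}.

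\begin{theorem}[A gap for random data]\label{thm:iid}
Let Assumption \ref{ass:reg} hold and let the observations be independent with law $Q$.
\begin{enumerate}
\item If $I_*\ge0$, then $\EE[u_n^2]=O(n^{-1})$ for every contamination $Q$.
\item If $I_*<0$, there is a contamination $Q$, not depending on the prior, such that $\liminf\sqrt n\,\EE[u_n^2]>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, $L_Q$ is mixed. By Theorem \ref{thm:local} and Lemma \ref{lem:laplace} there are $r,C>0$ such that $nu_n^2\le C$ whenever $n$ is large and $\|L_n-L_Q\|_{C^2}\le r$. Otherwise we would find samples with $L_n\to L_Q$ and $nu_n^2\to\infty$. The event $\|L_n-L_Q\|_{C^2}>r$ has exponentially small probability, by Hoeffding's inequality on a finite net of $\Theta$ and the bounds on the derivatives. As $u_n^2$ is bounded, part 1 follows.

In part 2 the GMP fails. Take $\theta_1,\theta_2,A,\eta$ as in \eqref{eq:witness}, and put $f_\theta=\ell_\theta-\frac12\ell_{\theta_1}-\frac12\ell_{\theta_2}$ on all of $\XX$, so that $|f_\theta|\le B$. Fix $s>0$ with $sB<(1-s)\eta$. For distributions $R$ on $A$ define
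\[
Q_R=sP_{\theta_1}+(1-s)R,\qquad\Phi(R)=\max_\theta\int f_\theta\,\dd Q_R\ge0 .
\]
Let $R$ minimize $\Phi$, and put $Q=Q_R$. Suppose that $L_Q$ has a unique maximizer $\theta_*$. For $x\in A$ let $R_t=(1-t)R+t\delta_x$, and let $\vartheta_t$ attain $\Phi(R_t)$. Then $\vartheta_t\to\theta_*$ as $t\downarrow0$, and
\[
0\le\Phi(R_t)-\Phi(R)\le t(1-s)\Big(f_{\vartheta_t}(x)-\int f_{\vartheta_t}\,\dd R\Big).
\]
So $\int f_{\theta_*}\dd R\le\min_Af_{\theta_*}\le-\eta$, and $\Phi(R)\le sB-(1-s)\eta<0$, a contradiction. Hence $L_Q$ has two distinct maximizers $\theta',\theta''$.

Write $\langle\cdot\rangle$ for the posterior mean and put $\Gamma_n=\EE\langle L_n-L_Q\rangle$. The relative entropy of the posterior with respect to the prior is non-negative, and balls of radius $1/n$ have prior mass at least $cn^{-d}$. For $n\ge2$ this gives
\[
\langle L_n\rangle\ge\frac1n\log\int e^{nL_n}\,\dd\pi\ge\max L_n-C\,\frac{\log n}n .
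\]
Since $\EE L_n(\theta')=\EE L_n(\theta'')=\max L_Q$, we obtain for large $n$
\begin{equation}\label{eq:Gamma}
\Gamma_n\ge\tfrac12\EE|L_n(\theta')-L_n(\theta'')|-C\,\frac{\log n}n\ge\frac c{\sqrt n}.
\end{equation}
The last step is the central limit theorem. It applies because $\ell_{\theta'}-\ell_{\theta''}$ is centered under $Q$ and, by identifiability and $Q\ge sP_{\theta_1}$, not almost surely zero.

Finally let $x'$ be a further independent draw from $Q$, and put $g(\theta)=\ell_\theta(x_n)-\ell_\theta(x')$. By exchangeability $\Gamma_n=\EE\langle g\rangle$. Swapping $x_n$ and $x'$ changes the sign of $g$ and reweights the posterior by $e^{-g}$. Hence
\[
2\Gamma_n=\EE\Big[\langle g\rangle-\frac{\langle ge^{-g}\rangle}{\langle e^{-g}\rangle}\Big]=\EE\Big[\frac{-\Cov(g,e^{-g}\,|\,\xx_n,x')}{\langle e^{-g}\rangle}\Big]\le C\,\EE[u_n^2],
\]
because $g$ is uniformly bounded and uniformly Lipschitz. With \eqref{eq:Gamma} this proves part 2.
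\end{proof}

The requirement $\EE[u_n^2]<\eps^2$ is thus met with $O(\eps^{-2})$ observations under each contamination if the GMP holds, with a constant that may depend on $Q$. If the GMP fails, some contamination needs at least $c\,\eps^{-4}$ observations. No exponent between two and four occurs as the worst case over contaminations.

\section{Conclusions}

Guaranteed sample sizes are not a peculiarity of binomial data. On a compact parameter space they require that the geometric mean of any two densities be dominated within the model. For the finite and the regular models considered here, the strict form of this property characterizes their existence under all priors of full support. When the property fails, sequential sampling gives no guarantee either.

For a regular model with a positive continuous prior density, a planner can decide the matter by computing $I_*$, unless it vanishes. If $I_*>0$, about $\sigma_*^2\eps^{-2}$ observations suffice for small $\eps$, with no assumption on the true parameter or on the correctness of the model. If $I_*<0$, criteria such as that of \cite{ME}, which rest on an assumed distribution of the data, cannot be replaced by a guarantee.

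Three questions remain open: the growth of $n_\eps$ for a given prior when $I_*=0$, an exact formula for models with unbounded scores, and guarantees for a single component in a model without the GMP.

\end{document}
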